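# Approximate Multi-Observation Elicitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loss function that scores a report against several independent observations can need far fewer reports than an ordinary loss. We determine the rate of this exchange when the statistic only has to be recovered approximately. With $n$ outcomes, $d$ reports and $m<k$ observations, the best approximation factor for the $k$-norm is $(n/d)^{1/m-1/k}$, up to a factor $O(m)$. For the largest probability, the number of reports needed decays exponentially in $m$, and no faster. For Shannon entropy at high accuracy, the frontier is $dm=\tilde\Theta(n)$. We also prove a dichotomy for all continuous label-invariant indices: either the first $m$ collision probabilities determine the index, or some constant accuracy requires $\Omega(n)$ reports. These lower bounds hold for every loss with a continuous minimizer and for every link. They come from a Borsuk–Ulam argument that forces an arbitrary loss to behave symmetrically.

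## 1. Introduction

Empirical risk minimization learns the statistic that minimizes the expected loss, and we say that the loss *elicits* this statistic. Many statistics are elicited by no loss. One then elicits a vector of $d$ auxiliary statistics and applies a link function. In regression, $d$ is the number of functions that must be fitted. For norms and entropies of a distribution on $n$ outcomes, it is as large as for the whole distribution (Frongillo and Kash, 2021).

Casalaina-Martin, Frongillo, Morgan and Waggoner (2017) let the loss depend on $m$ i.i.d. observations, and asked how quickly $d$ falls as $m$ grows. For the $k$-norm they found the two ends of the tradeoff, $(d,m)=(n-1,1)$ and $(1,k)$. They left open the region between these ends, as well as methods for proving lower bounds there.

Their motivating application is the regression of species diversity on geographic features. Here $n$ is huge, $m$ is small, and an approximate answer suffices. A lower bound for exact elicitation says little about this setting. On a fixed simplex, every continuous statistic is uniformly close to a polynomial, and a polynomial needs only one report once $m$ is large enough. The relevant question is therefore quantitative: *how accurately can a statistic be elicited with $d$ reports and $m$ observations?*

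In Section 3 we give a general lower bound method for this question. In Section 4 we use it to show that, among continuous label-invariant indices, only functions of the first $m$ collision probabilities can be elicited to every constant accuracy with $o(n)$ reports. In Section 5 we obtain the following frontiers, each with upper and lower bounds.

| Property | Accuracy | Frontier |
|---|---|---|
| $k$-norm, fixed $m<k$ | factor $D$ | $d=\Theta\big(1+n/D^{km/(k-m)}\big)$ |
| Largest probability | fixed factor $D>1$ | $d=\Theta\big(1+ne^{-\Theta(m)}\big)$ |
| Rényi entropy of fixed order $\alpha\notin\{2,\dots,m\}$, fixed $m$ | additive $\varepsilon$ | $\varepsilon=\Theta(\log(n/d))$ for small $d/n$ |
| Shannon entropy | additive $\varepsilon=n^{-C}$, fixed $C\ge3$ | $dm=\tilde\Theta(n)$ |

Each upper bound splits the outcomes into $d$ blocks and reports one number per block. The lower bounds show that no loss does substantially better. We do not determine the frontier of Shannon entropy at constant accuracy with growing $m$. There we prove a polynomial lower bound for surrogates built from expectations.

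### 1.1 Related work

Elicitation complexity was introduced by Lambert, Pennock and Shoham (2008) and developed by Frongillo and Kash (2021). Recent single-observation work treats central moments (Jia, 2026) and approximate surrogates for discrete targets (Finocchiaro, Ganson and Khurana, 2026; Zhang, 2026). Frongillo, Mehta, Morgan and Waggoner (2019) give learning guarantees for multi-observation losses. We know of no earlier lower bounds for approximate elicitation with several reports and several observations.

Eliciting $d$ expectations from one observation amounts to deterministic linear sketching, where norm estimation is governed by Gelfand widths (Nelson, Nguyễn and Woodruff, 2012). Our bounds cover deterministic polynomial sketches of every degree as a special case.

Moment matching is a standard source of lower bounds in distribution testing (Raskhodnikova, Ron, Shpilka and Smith, 2009; Valiant, 2011; Wu and Yang, 2016). Gates (2026) studies what finitely many collision probabilities reveal about entropy. A tester can be assumed symmetric, by randomly permuting the labels. A surrogate cannot, because averaging a loss over permutations destroys its link.

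We restore symmetry using the configuration space from Alon's (1987) necklace splitting theorem. The "twins" defined below are functions with the same $m$-deck, a notion from reconstruction problems (Grünbaum and Moore, 1995; Radcliffe and Scott, 1998). We build them from classical sample spaces with bounded independence (Joffe, 1974; Alon, Babai and Itai, 1986).

## 2. Preliminaries

The outcome set is $[n]$, and $\Delta_n$ is the set of distributions on it. We write $p^m$ for the law of $m$ independent draws from $p$. Throughout, $1\le d\le n$, $m\geq 1$, and logarithms are natural.

An *$m$-observation loss* is a function $\ell:\mathcal R\times[n]^m\to\mathbb R$, with expected loss $L(r,p)=\mathbb E_{p^m}\ell(r,\cdot)$. It *elicits* $\hat\Gamma:\Delta_n\to\mathcal R$ if $\hat\Gamma(p)$ is the unique minimizer of $L(\cdot,p)$ for every $p$.

**Definition 1 (Surrogate).** A *$(d,m)$-surrogate* is a continuous map $\hat\Gamma:\Delta_n\to\mathbb R^d$ elicited by an $m$-observation loss.

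Some regularity is necessary, since one real number can encode all of $p$. The lower bounds of Casalaina-Martin et al. on observation complexity assume smoothness and identifiability. We need only continuity, which is automatic when $\mathcal R$ is compact and $\ell$ is continuous.

**Definition 2 (Error and distortion).** For $\Gamma:\Delta_n\to\mathbb R$, let
$$\mathrm{err}_\Gamma(d,m)=\inf_{\hat\Gamma,\psi}\ \sup_p\big|\psi(\hat\Gamma(p))-\Gamma(p)\big|,$$
where $\hat\Gamma$ ranges over $(d,m)$-surrogates and $\psi$ over arbitrary functions. For positive $\Gamma$, let $\mathrm{dist}_\Gamma(d,m)$ be the infimum of the $D$ for which some such pair satisfies $\Gamma\le\psi\circ\hat\Gamma\le D\,\Gamma$.

If $\hat\Gamma(p)=\hat\Gamma(q)$, then every link has error at least $|\Gamma(p)-\Gamma(q)|/2$ and distortion at least $\Gamma(q)/\Gamma(p)$. Our lower bounds find such pairs. Our upper bounds use the following standard construction, whose surrogates are smooth and identifiable.

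**Fact 1.** Let $P_j,S_j$ be polynomials of degree at most $m$, with $S_j>0$ on $\Delta_n$. Then $(P_1/S_1,\dots,P_d/S_d)$ is a $(d,m)$-surrogate.

*Proof.* Every polynomial of degree at most $m$ is the expectation of a function of $m$ observations. So some loss has $L(r,p)=\sum_j\big(r_j^2S_j(p)-2r_jP_j(p)\big)$. ∎

### 2.1 Illustrative example

Choose a random cyclic shift of $p=(\frac23,\frac16,\frac16)$ and draw two observations from it. Do the same for $q=(0,\frac12,\frac12)$. The two experiments give the same law on pairs.

Suppose that a two-observation surrogate is invariant under cyclic shifts. Its report for $p$ is then the unique optimal report in the first experiment, and its report for $q$ is the unique optimal report in the second. The reports coincide, although $p$ and $q$ have different 3-norms and different entropies.

A general surrogate has no such invariance. However, when $n$ is much larger than $d$, there are many ways to divide the outcomes into three groups. We will show that some division, in which a few outcomes are shared between groups, has the invariance we need.

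## 3. Lower Bounds via Topology

Let $G=\mathbb Z_\nu^t$ with $\nu$ prime. Expectations over $G$ are uniform.

**Definition 3 (Twins).** Functions $a,b:G\to[0,\infty)$ of mean one are *$m$-twins* if, for all $h_1,\dots,h_m\in G$,
$$\mathbb E_g\prod_{j=1}^m a(g+h_j)=\mathbb E_g\prod_{j=1}^m b(g+h_j).$$

A *labeling* gives each outcome $i$ a distribution $w_i$ on $G$. The outcome is *pure* if $w_i$ is a point mass, and *mixed* otherwise. The labeling is *balanced* if $\sum_iw_i(h)=n/|G|$ for all $h$. Write $(w*a)(g)=\sum_hw(h)a(g+h)$, and set
$$p_g(i)=\frac{(w_i*a)(g)}{n},\qquad q_g(i)=\frac{(w_i*b)(g)}{n}.$$
For a balanced labeling, these are probability distributions on $[n]$.

**Theorem 1.** *Let $a,b$ be $m$-twins on $G$, and let $\hat\Gamma$ be a $(d,m)$-surrogate. There is a balanced labeling with at most*
$$N=(2d+1)(|G|-1)$$
*mixed outcomes such that $\hat\Gamma$ takes a single value on all the distributions $p_g$ and $q_g$, $g\in G$.*

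We use the following generalization of the Borsuk–Ulam theorem.

**Lemma 1** (Özaydin, 1987; Volovikov, 1996). *Let $G=\mathbb Z_\nu^t$ act freely on an $(N-1)$-connected finite complex $X$. Let $W$ be an $N$-dimensional real representation of $G$ with no nonzero fixed vector. Then every continuous equivariant map $X\to W$ has a zero.*

*Proof of Theorem 1.* Extend $\hat\Gamma$ continuously to $\mathbb R^n$ by composing it with the Euclidean projection onto $\Delta_n$.

Let $X$ be the join of $N+1$ copies of $G$. It is $(N-1)$-connected, and $G$ acts on it freely by translation. A point $\xi\in X$ describes a division of $[0,n]$ into $N+1$ consecutive, possibly empty intervals, with each nonempty interval labeled by an element of $G$. Let $w_i(h)$ be the length of the part of $[i-1,i]$ labeled $h$. This labeling is continuous in $\xi$. It has at most $N$ mixed outcomes, because there are $N$ cuts.

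Define
$$F(\xi)=\Big(\hat\Gamma(p_0),\ \hat\Gamma(q_0),\ \sum_iw_i(0)\Big)\in\mathbb R^{2d+1}.$$
Adding $g$ to every label gives $F(g\xi)=\big(\hat\Gamma(p_g),\hat\Gamma(q_g),\sum_iw_i(-g)\big)$.

Let $W$ be the space of mean-zero functions $G\to\mathbb R^{2d+1}$, with $G$ acting by translation. It has dimension $N$ and no nonzero fixed vector. The map
$$\xi\mapsto\big(F(g\xi)-\mathbb E_hF(h\xi)\big)_{g\in G}$$
is equivariant, so it has a zero by Lemma 1. At this zero the labeling is balanced, all the $p_g$ have one report $r$, and all the $q_g$ have one report $r'$.

It remains to show that $r=r'$. For any outcomes $i_1,\dots,i_m$,
$$\mathbb E_g\prod_jp_g(i_j)=n^{-m}\sum_{h_1,\dots,h_m}\Big(\prod_jw_{i_j}(h_j)\Big)\,\mathbb E_g\prod_ja(g+h_j).$$
Since $a,b$ are twins, $\mathbb E_g\,p_g^m=\mathbb E_g\,q_g^m$. We finish with the overlap argument of Casalaina-Martin et al. If $r\ne r'$, then $L(r,\cdot)-L(r',\cdot)$ is negative at every $p_g$ and positive at every $q_g$. But it is linear in $p^m$, so its two averages are equal. This is a contradiction. ∎

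**Remark 1.** Theorem 1 also applies to continuous convex losses on a compact convex report set, even if their minimizers are not unique. Apply it to $\ell+\eta\|r\|^2$, and let $\eta\to0$ along a sequence on which the labeling and the common report converge. The limiting report is optimal for every $p_g$ and $q_g$.

For separable statistics we will use the identity
$$\mathbb E_g\,\frac1n\sum_i\phi\big(np_g(i)\big)=\frac1n\sum_i\mathbb E\,\phi(w_i*a),\tag{1}$$
and its counterpart for $q_g$ and $b$. For a pure outcome, the summand on the right is $\mathbb E\,\phi(a)$.

**Example 1 (Parity).** Let $G=\{\pm1\}^m$ and put $z_{m+1}=\pm z_1\cdots z_m$. For each choice of this sign, let $T_\pm(z)=\sum_{j=1}^{m+1}(1-z_j)/2$. Any $m$ of the $z_j$ are independent uniform signs. Hence a product of at most $m$ translates of $T_+$ has the same mean as the corresponding product for $T_-$. In particular, the functions $2T_\pm/(m+1)$ are $m$-twins.

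The variables $T_+$ and $T_-$ are binomial, conditioned to be even and odd respectively. Therefore
$$\mathbb E\,\phi(u+\eta T_+)-\mathbb E\,\phi(u+\eta T_-)=2^{-m}\sum_{j=0}^{m+1}(-1)^j\binom{m+1}{j}\phi(u+j\eta).\tag{2}$$

## 4. Label-Invariant Properties

The *profile* $\rho_p$ of $p\in\Delta_n$ is the law of $np(i)$ for a uniformly random outcome $i$. It determines $p$ up to relabeling. Its $j$th moment is $n^{j-1}\sum_ip(i)^j$, which is a multiple of the probability that $j$ observations all coincide.

Let $\mathcal M$ be the set of finitely supported probability measures on $[0,\infty)$ with mean one.

**Definition 4 (Index).** An *index* is a function $\Phi:\mathcal M\to\mathbb R$ that is weakly continuous on the measures supported in $[0,K]$, for each $K$. It defines the properties $\Gamma_n(p)=\Phi(\rho_p)$.

Examples include the normalized norm $n^{1-1/k}\|p\|_k$ for finite $k$, the entropy deficit $\log n-H(p)$, the total variation distance to the uniform distribution, and the Gini coefficient.

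**Theorem 2.** *For every index $\Phi$ and every $m$, exactly one of the following holds.*

1. *$\Phi(\rho)$ depends only on the first $m$ moments of $\rho$. In this case $\mathrm{err}_{\Gamma_n}(m,m)=0$ for all $n\geq m$.*
2. *There is $c>0$ such that $\mathrm{err}_{\Gamma_n}(d,m)\ge c$ whenever $d\le cn$.*

*Proof.* In the first case we report the collision probabilities, using Fact 1. So the two cases are exclusive.

*Twins with different values imply the second case.* Suppose that $\Phi$ differs on the laws of twins $a$ and $b$. Take the labeling from Theorem 1, draw $i$ uniformly, and draw $h\sim w_i$. By balance, $h$ is uniform. Also $np_0(i)=a(h)$ unless $i$ is mixed. Thus $\rho_{p_0}$ is within total variation distance $3|G|d/n$ of the law of $a$, and it is supported in $[0,\max a]$. The same holds for $q_0$ and $b$. Continuity of $\Phi$ gives the second case.

We now assume that $\Phi$ agrees on the laws of every pair of twins, and deduce the first case.

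*Elementary moves preserve $\Phi$.* An elementary move exchanges two members of $\mathcal M$ of the form
$$(1-\theta)\kappa+\theta\,\mathrm{law}(u+\eta T_+)\qquad\text{and}\qquad(1-\theta)\kappa+\theta\,\mathrm{law}(u+\eta T_-),$$
where $u\ge0$, $\eta>0$, and $\kappa$ is a probability measure. Suppose first that $\theta$ and the weights of $(1-\theta)\kappa$ are dyadic. The two measures are then the laws of $\alpha(g)+\beta(g)T_\pm(z)$ on $\mathbb Z_2^t\times\{\pm1\}^m$, for suitable $t,\alpha,\beta$. Conditioning on $g$ and using Example 1 shows that these functions are twins. For general weights, approximate by dyadic weights, divide the values by their common mean, and use continuity.

*Reduction to a grid.* Let $\rho,\rho'\in\mathcal M$ be supported in $[0,K]$ and have the same first $m$ moments. Round a sample $X$ from either measure to
$$\eta\lfloor X/\eta+U_1+\dots+U_m\rfloor,$$
where the $U_j$ are independent and uniform on $[0,1]$.

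If $f$ is a polynomial of degree at most $m$, then so is $x\mapsto\mathbb Ef(\lfloor x+U_1+\dots+U_m\rfloor)$. Indeed, this function is continuous, and its $m$th distributional derivative is the $m$th forward difference of $f$, which is constant. So the rounded measures still have the same first $m$ moments.

Mix each of them, with weight $\eta$, with the uniform measure on $\{0,\eta,\dots,J\eta\}$, where $J=\lceil K/\eta\rceil+m$. Divide the values by the common mean. We obtain $\rho_\eta,\rho'_\eta\in\mathcal M$ with the same first $m$ moments and with full support on a common arithmetic progression. As $\eta\to0$, they converge to $\rho,\rho'$ with uniformly bounded supports. It suffices to show that $\Phi(\rho_\eta)=\Phi(\rho'_\eta)$.

*Connecting by moves.* The signed measures on the progression that annihilate polynomials of degree at most $m$ form a space of dimension $J-m$. It contains the $J-m$ signed measures $\delta_1,\dots,\delta_{J-m}$ given by (2) on consecutive points. They are linearly independent, so $\rho'_\eta-\rho_\eta=\sum_jc_j\delta_j$.

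Starting from $\rho_\eta$, add the measures $c_j\delta_j/M$ one at a time, and repeat this $M$ times. Every intermediate measure is within $O(1/M)$ of the segment from $\rho_\eta$ to $\rho'_\eta$, so it is positive when $M$ is large. Since $T_+$ and $T_-$ have disjoint supports, each step is an elementary move. ∎

By (2), a separable index $\int\phi\,d\rho$ is in the first case only when $\phi$ is a polynomial of degree at most $m$. The Gini coefficient is $\int F(1-F)$, where $F$ is the distribution function of $\rho$. It is strictly concave in $\rho$, so it is in the second case for every $m$.

## 5. Examples and Elicitation Frontiers

Theorem 1 is informative when $|G|$ is at most about $n/d$. Sharp bounds therefore require twins that differ as much as possible on a group of this size. For the upper bounds, fix a partition of $[n]$ into blocks $Y_1,\dots,Y_d$, each of size at most $s=\lceil n/d\rceil$.

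### 5.1 Norms of distributions

For an integer $k\le m$, one report recovers $\|p\|_k$ exactly. The next theorem covers all larger $k$.

**Theorem 3.** *Let $m<k\le\infty$ and $\theta=1/m-1/k$. Then*
$$\frac{(n/d)^\theta}{12m}\ \le\ \mathrm{dist}_{\|\cdot\|_k}(d,m)\ \le\ \lceil n/d\rceil^\theta .$$

*Proof.* For the upper bound, report $r_j=\sum_{i\in Y_j}p(i)^m$, and let $\psi(r)$ be the $k$-norm of the vector $(r_j^{1/m})_j$. On each block we have $\|x\|_k\le\|x\|_m\le s^\theta\|x\|_k$, which gives the claim.

The lower bound is at most one unless $n/d\ge6\cdot2^m$, so assume this inequality. Let $Q$ be the largest power of two with $6dQ^m\le n$. Then $Q\geq 2$ and $Q>\frac12(n/6d)^{1/m}$. Let $G$ be the additive group of polynomials of degree less than $m$ over $\mathbb F_Q$, and define
$$a(g)=\#\{x\in\mathbb F_Q:g(x)=x^m\},\qquad b(g)=\#\{x\in\mathbb F_Q:g(x)=0\}.$$
Both functions have mean one. Expanding a product of translates gives
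$$\mathbb E_g\prod_ja(g+h_j)=\sum_{x_1,\dots,x_m}\Pr_g\big[g(x_j)-x_j^m=-h_j(x_j)\text{ for all }j\big].$$
The values of $g$ at up to $m$ distinct points are independent and uniform. Deleting the terms $x_j^m$ therefore changes none of these probabilities, and $a,b$ are twins. Moreover, $b(0)=Q$, whereas $a\le m$ because $x^m-g(x)$ has at most $m$ roots.

Apply Theorem 1. Since $N\le3dQ^m\le n/2$, some label $h$ is carried by at least $n/(2Q^m)$ pure outcomes. Each of these has probability $Q/n$ under $q_{-h}$. Every outcome has probability at most $m/n$ under $p_0$. Hence
$$\frac{\|q_{-h}\|_k}{\|p_0\|_k}\ge\frac{Q\,(2Q^m)^{-1/k}}{m}=\frac{2^{-1/k}Q^{m\theta}}{m}\ge\frac{(n/d)^\theta}{12m}.$$
The last step uses $2^{-m\theta}\ge1/2$ and $2^{-1/k}6^{-\theta}\ge1/6$. ∎

Solving for $d$ gives the frontier.

**Corollary 1.** *For fixed $m<k<\infty$ and all $D\ge1$, the number of reports needed to elicit the $k$-norm within a factor $D$ is $\Theta\big(1+n/D^{km/(k-m)}\big)$.*

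### 5.2 The largest probability

The quantity $\|p\|_\infty$ is the accuracy of the Bayes classifier. For a fixed approximation factor and growing $m$, the factor $m$ in Theorem 3 matters. A binary code gives the correct order of decay.

**Theorem 4.** *For each $D>1$ there is a constant $C$ such that, for all $n$ and $m$, the least $d$ with $\mathrm{dist}_{\|\cdot\|_\infty}(d,m)\le D$ satisfies*
$$nC^{-m}\le d\le\big\lceil n/\lfloor D^m\rfloor\big\rceil .$$

*Proof.* The upper bound follows from Theorem 3. For the lower bound, choose a positive integer $R$ with $R/(2\log R+6)>D$. Put $M=2mR$, and take $G=\mathbb F_2^t$ with $(eR)^{2m}<|G|\le2(eR)^{2m}$. Since $\sum_{j\le2m}\binom Mj\le(eR)^{2m}$, we can greedily choose $v_1,\dots,v_M\in G$ so that any $2m$ of them are linearly independent.

For $\sigma\in\{\pm1\}^M$, let
$$a_\sigma(g)=\frac1M\Big(\sum_j\sigma_j(-1)^{v_j\cdot g}\Big)^2.$$
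This function has mean one. In a product of $m$ translates of $a_\sigma$, a term has nonzero mean only if every index $j$ occurs an even number of times. Such a term does not depend on $\sigma$. So any two of these functions are twins.

Let $b$ correspond to $\sigma=(1,\dots,1)$, so that $b(0)=M$. By Hoeffding's inequality and a union bound over $G$, some $a=a_\sigma$ satisfies
$$\max a\le2\log(4|G|)\le4m(\log R+3).$$
If $n\ge3d|G|$, the labeling from Theorem 1 has a pure outcome. The distortion is then at least $M/\max a>D$. Hence distortion $D$ requires $d>n/\big(6(eR)^{2m}\big)$. ∎

### 5.3 Rényi entropies

Let $H_\alpha(p)=\frac1{1-\alpha}\log\sum_ip(i)^\alpha$, and let $H_1=H$ be Shannon entropy. The orders $2,\dots,m$ need only one report. For every other order, a fixed number of observations reduces the error by at most a constant factor once $d/n$ is small.

**Theorem 5.** *Fix $m$ and $\alpha\in(0,\infty)\setminus\{2,\dots,m\}$. There is $c>0$ such that, for $d\le cn$,*
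$$c\log(n/d)\le\mathrm{err}_{H_\alpha}(d,m)\le\tfrac12\log\lceil n/d\rceil .$$
*If $\alpha>m$, then $\mathrm{err}_{H_\alpha}(d,m)=\frac{\alpha-m}{2m(\alpha-1)}\log(n/d)+O(1)$.*

*Proof.* The last claim follows from Theorem 3 by taking logarithms. For the upper bound, report the vector $\bar p$ of block masses and use $H_\alpha(\bar p)\le H_\alpha(p)\le H_\alpha(\bar p)+\log s$.

For the lower bound, let $\phi(x)=x\log x$ if $\alpha=1$, and $\phi(x)=x^\alpha$ otherwise. The derivative $\phi^{(m+1)}$ has no zero on $(0,\infty)$. By (2) and the mean value theorem for finite differences, the parity twins give different means of $\phi$. Name them so that $A=\mathbb E\phi(a)<B=\mathbb E\phi(b)$.

The tensor powers $a^{\otimes t},b^{\otimes t}$ are twins on a group of order $2^{mt}$. Apply Theorem 1 to them with $t=\lfloor\gamma\log(n/d)\rfloor$. For a small constant $\gamma>0$, the fraction $\delta$ of mixed outcomes is at most $3\sqrt{d/n}$. Write $Z(p)=\frac1n\sum_i\phi(np(i))$.

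Suppose $\alpha=1$, so that $Z=\log n-H$. The pure summands in (1) are $tA$ for the $p_g$ and $tB$ for the $q_g$. By Jensen's inequality, a mixed summand lies between zero and the pure value. Thus
$$\mathbb E_gZ(p_g)\le tA,\qquad \mathbb E_gZ(q_g)\ge(1-\delta)tB.$$

Suppose $\alpha\ne1$, so that $\log Z=(\alpha-1)(\log n-H_\alpha)$. The pure summands are $A^t$ and $B^t$. A mixed summand for the $p_g$ is at most $\max(1,A^t)$, again by Jensen's inequality. Thus
$$\mathbb E_gZ(p_g)\le A^t+\delta,\qquad\mathbb E_gZ(q_g)\ge(1-\delta)B^t.$$
For small $\gamma$ and $c$ we have $\delta\le\min(A^t,1/2)$, so the ratio of these averages is at least $(B/A)^t/4$.

In both cases, two distributions with the same report differ in $H_\alpha$ by $\Omega(t)$. ∎

### 5.4 Shannon entropy

At high accuracy, reports and observations trade off in inverse proportion.

**Theorem 6.** *If $dm\le n/24$, then $\mathrm{err}_H(d,m)\ge1/(120m^3)$. Conversely, there is an absolute constant $C$ such that $\mathrm{err}_H(d,m)\le\varepsilon$ whenever $0<\varepsilon\le1/2$ and $dm\ge Cn\log^2(n/\varepsilon)$.*

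In particular, for $\varepsilon\le n^{-3}$, the number of observations needed with $d$ reports lies between $n/(24d)$ and $O\big((n/d)\log^2(n/\varepsilon)\big)$.

*Proof.* The upper bound is proved in Appendix A. For the lower bound, choose an odd prime $\nu$ with $m<\nu\le2m+1$. On $\mathbb Z_\nu$, let
$$a(g)=1+\cos(2\pi g/\nu),\qquad b(g)=1-\cos(2\pi g/\nu).$$
A product of an odd number $j\le m$ of translated cosines contains only odd frequencies of absolute value less than $\nu$. It therefore has mean zero, and $a,b$ are twins.

For any distribution $w$ on $\mathbb Z_\nu$, we have $w*a=1+x$ and $w*b=1-x$, where $x(g)=\lambda\cos(2\pi g/\nu+\beta)$ and $0\le\lambda\le1$. With $\phi(x)=x\log x$,
$$\mathbb E\big[\phi(1-x)-\phi(1+x)\big]=\sum_{j\ge3\text{ odd}}\frac{2\,\mathbb Ex^j}{j(j-1)}.\tag{3}$$
Expanding in complex exponentials shows that $|\mathbb Ex^j|\le M_j$, where $M_j=\mathbb E\cos^j(2\pi g/\nu)$. So (3) equals
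$$\gamma=\sum_{j\ge3\text{ odd}}\frac{2M_j}{j(j-1)}$$
for a pure outcome, and is at least $-\gamma$ for a mixed one.

The negative values of $\cos(2\pi g/\nu)$ are $-\cos(\pi l/\nu)$ for odd $0<l<\nu/2$, each taken twice. Since $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$, every odd $j\ge\nu^2$ satisfies
$$\nu M_j\ge1-2\sum_{l\ge1}e^{-\pi^2l^2/2}\ge0.98.$$
Summing over these $j$ gives $\gamma\ge0.98/\nu^3$.

In Theorem 1 we have $N\le6dm\le n/4$. By (1), $\mathbb E_g[H(p_g)-H(q_g)]\ge\gamma/2$. The error is therefore at least $\gamma/4\ge1/(120m^3)$. ∎

At constant accuracy, one might hope for the exponential decay of Theorem 4. We rule this out for surrogates given by expectations. The proof uses a different argument and appears in Appendix B.

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. If $d^2m\le cn^{1/4}$, then every polynomial map $\mu:\Delta_n\to\mathbb R^d$ of degree at most $m$ takes the same value on two distributions whose entropies differ by at least $c$.*

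After doubling $d$, this covers all the surrogates in Fact 1. The case $d=1$ is closely related to the threshold degree bounds of Bouland, Chen, Holden, Thaler and Vasudevan (2017).

## 6. Conclusion and Future Work

Allowing approximation reveals several different rates of exchange between reports and observations. Theorem 1 reduces the lower bounds for general losses to the construction of twins on small groups.

The main remaining question is Shannon entropy at constant accuracy. There is a polynomial $P$ of degree $m$ within $O(1/m^2)$ of $x\log x$ on $[0,1]$ (see Wu and Yang, 2016). Reporting $\bar p_j$ and $\bar p_j^{\,m}\sum_{i\in Y_j}P(p(i)/\bar p_j)$ for each block therefore gives error $O(n/(dm^2))$ with $2d$ reports. We conjecture that the frontier is $dm^2=\tilde\Theta(n)$. Theorem 7 falls short of this in its exponents and in the class of surrogates it covers. It would also be interesting to find the exact limiting error in Theorem 2 as $d/n\to0$.

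## Appendix A. The Upper Bound in Theorem 6

We use a rational approximation in the spirit of Newman (1964). For $x\in[0,1]$,
$$-x\log x=\int_{\mathbb R}f_x(u)\,du,\qquad f_x(u)=\frac{x(1-x)e^u}{(x+e^u)(1+e^u)}.$$
On the strip $|\mathrm{Im}\,u|\le\pi/2$, the real part of $e^u$ is nonnegative. So $f_x$ is analytic there, and $|f_x(u)|\le e^{-|\mathrm{Re}\,u|}$.

Suppose that a function is analytic in $|\mathrm{Im}\,u|<a$, tends to zero uniformly at infinity there, and has absolute integral at most $M$ on each horizontal line. Then the trapezoidal rule with step $h$ has error at most $2M/(e^{2\pi a/h}-1)$ (Trefethen and Weideman, 2014, Theorem 5.1).

Put $\Lambda=\log(6n/\varepsilon)$, $h=1/\Lambda$ and $J=\lceil\Lambda^2\rceil$. The truncated rule $R(x)=h\sum_{|j|\le J}f_x(jh)$ satisfies
$$|R(x)+x\log x|\le\frac4{e^{\pi^2\Lambda}-1}+2e^{-Jh}\le\frac\varepsilon n.$$
It is a rational function of $x$ of degree at most $2J+2$, and its denominator $\prod_j(x+e^{jh})$ is positive on $[0,1]$.

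Each block sum $\sum_{i\in Y_j}R(p(i))$ is thus a ratio of polynomials of degree at most $s(2J+2)$, with positive denominator. By Fact 1, these sums form a $(d,m)$-surrogate once $m\ge s(2J+2)$. Adding the reports gives $H(p)$ within $\varepsilon$. ∎

## Appendix B. Proof of Theorem 7

We perturb every coordinate by a random sign, and use a few coordinates to keep $\mu$ constant.

Homogenize $\mu$ to degree $m$, and append the coordinate $\sum_ix_i$. Let $\phi(x)=x\log x$. It suffices to find nonnegative vectors $x,x'$ with the same image and total mass in $[1/2,2]$, such that $\sum_i\phi(x'_i)-\sum_i\phi(x_i)\ge1/100$.

*The base point.* Let $r\le d+1$ be the generic rank of the Jacobian, and keep $r$ rows that attain this rank. Wherever these rows are independent, they span the others. Let
$$K=\Big\{x:\ x_i\ge\frac1{2n}\text{ for all }i,\ \ \sum_ix_i\le1\Big\}.$$
Among all $r\times r$ minors of these rows and all points of $K$, choose a minor $P$ and a point $x^*$ that maximize the absolute value. Let $I$ be the set of columns of $P$, and rescale one row so that $P(x^*)=1$.

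Every minor has degree at most $2dm$ and is bounded by one on $K$. The vertices of $K$ are $v_0=\mathbf 1/(2n)$ and $v_0+e_i/2$. Apply A. A. Markov's inequality on the segments from a point of $K$ to these two vertices, and subtract. For any polynomial $f$ of degree at most $2dm$, this gives
$$\|\partial_if\|_K\le B\|f\|_K,\qquad B=32d^2m^2.$$
Hence every partial derivative of order $j$ of a minor is at most $B^j$ in absolute value at $x^*$.

*Keeping $\mu$ constant.* Let $\sigma\in\{\pm1\}^n$ be uniform, and consider a path
$$x(t)=x^*+w(t)+\frac{t\sigma}{2n},$$
where $w(t)$ is supported on $I$. By Cramer's rule, $\mu$ is constant along the path if $P\ne0$ on it and
$$\dot w_l=-\frac{R_l(x(t))}{P(x(t))},\qquad R_l=\frac1{2n}\sum_i\sigma_iP_{l,i}\qquad(l\in I).\tag{4}$$
Here $P_{l,i}$ is the minor $P$ with column $l$ replaced by column $i$.

Put $\eta=\tau/(Br)$ for a small absolute constant $\tau$. Let $\Omega_\sigma$ be the set of points $x^*+w+t\sigma/(2n)$ with $w\in[0,2\eta]^I$ and $t\in[0,1]$.

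All mixed moments of $\sigma$ are nonnegative. So any form $n^{-j}\sum c_{i_1\dots i_j}\sigma_{i_1}\cdots\sigma_{i_j}$ with coefficients in $[-1,1]$ has second moment at most $\mathbb E(\sum_i\sigma_i/n)^{2j}\le(2j/n)^j$. The hypothesis gives $r^2B/\sqrt n\le128c^2$, and in particular $B\le\sqrt n$. Taylor expansion at $x^*$ now yields
$$\mathbb E\sup_{\Omega_\sigma}|P-1|\le e^{2\tau}\sum_{j\ge0}\frac{B^j}{j!}\Big(\frac{2j}n\Big)^{j/2}-1=O\Big(\tau+\frac B{\sqrt n}\Big),$$
$$\mathbb E\sup_{\Omega_\sigma}|R_l|\le e^{2\tau}\sum_{j\ge0}\frac{B^j}{j!}\Big(\frac{2j+2}n\Big)^{(j+1)/2}=O\Big(\frac1{\sqrt n}\Big).$$

Choose $\tau$ small, and then $c$ small. With probability at least $3/4$, we have $P\ge1/2$ and $\max_l|R_l|\le\eta/4$ throughout $\Omega_\sigma$. On this event, the solution of (4) with $w(0)=\eta\mathbf 1_I$ satisfies $|\dot w_l|\le\eta/2$ and exists up to time one. Its endpoints $x=x(0)$ and $x'=x(1)$ are nonnegative, have mass in $[1/2,2]$, and have the same image.

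*The change in entropy.* For $i\notin I$, the variables $\phi(x_i^*+\sigma_i/(2n))-\phi(x_i^*)$ are independent and of size $O(\log n/n)$. Their means are nonnegative by convexity. Since $\phi''(x)=1/x$, the mean is at least $1/(20n)$ when $x_i^*\le2/n$, which holds for at least $n/2-r$ of these indices. A small $c$ forces $n$ to be large and $r/n$ to be small. By Chebyshev's inequality, the sum is then at least $1/50$ with probability at least $3/4$.

Each coordinate in $I$ moves by at most $\eta$. Together these coordinates contribute $O(r\eta\log(1/\eta))=O(\tau\log(1/\tau))$ in absolute value, which is less than $1/100$ for small $\tau$. Any $\sigma$ in both events completes the proof. ∎
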